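\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Discrete Convexity without a Representation:\\ Minimizing Functions of Bounded Ridge Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued function $f$ on a product of finite sets has \emph{ridge arity} at most $\rho$ if its convex closure is a sum of piecewise affine functions, each depending on $\rho$ linear forms. The terms need not be convex. We show that, for every fixed $\rho$, such a function can be minimized in deterministic polynomial time from a value oracle, with no knowledge of the terms or the forms. This gives one algorithm for several finite-valued classes of valued constraint satisfaction problems, including Z-free instances, laminar sums of M${}^\natural$-convex functions of $\rho$ counts, and instances of fixed arity that are submodular for unknown orders of the domains. The proof rests on a locality theorem: the values of $f$ within Hamming distance $O(\rho^6)$ of an assignment determine all directional derivatives of the convex closure there. We also show that the degree of the polynomial must grow with $\rho$, and that finiteness of the values is necessary.
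\end{abstract}

\section{Introduction}
In a \emph{valued constraint satisfaction problem (VCSP)} one minimizes a sum of cost functions over a product of finite domains. Several tractable classes of VCSPs are explained by \emph{discrete convex analysis}~\cite{M03}. Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ} gave such an explanation for the joint winner property of Cooper--\v{Z}ivn\'y~\cite{CZ11}. They proved that the Z-free instances with this property are exactly those whose coefficients have a quadratic M${}^\natural$-convex completion. Their algorithm computes the completion and then runs M-convex intersection.

This approach depends on how the instance is written, although the convexity behind it is a property of the objective function. It is natural to ask whether the convexity can still be used when its representation is hidden. Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ} answered this for binary finite-valued instances that are sums of two \emph{quadratic} M-convex functions, by recovering the two summands. For the cross-free convex instances of higher arity, the algorithm of~\cite{CZ12} needs the representation as input. On the submodular side, Schlesinger~\cite{S07} recovered hidden orders of the domains for binary instances. Each of these methods is tied to one combinatorial structure.

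We give a general answer, in terms of the convex closure of the objective function. We measure the arity of the closure in arbitrary linear coordinates and call it the \emph{ridge arity}. Our contributions are the following.
\begin{itemize}
\item For fixed $\rho$, every finite-valued function of ridge arity at most $\rho$ can be minimized in polynomial time from its values alone (Theorem~\ref{thm:main}).
\item For such a function, the values within distance $O(\rho^6)$ of an assignment determine whether it is a global minimizer (Theorem~\ref{thm:local}). This is so even when every better assignment differs from it in all variables.
\item In the oracle model, the exponent in the running time must be at least $\rho+1$. Exponentially many queries are needed if infinite values are allowed, or if we only assume that the function has some M${}^\natural$-convex extension (Theorem~\ref{thm:lower}).
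\end{itemize}

The case $\rho=1$ corresponds to the split-decomposable functions of Hirai~\cite{H06}, whose closure bends along entire hyperplanes. The class of~\cite{HIMZ} lies at this level. The main difficulty begins at $\rho=2$. There the closure may bend along only part of a hyperplane, the decomposition is not unique, and its terms may cancel.

Hidden structure has also been recovered in related settings. Su--Wagner~\cite{SW10} reconstructed regular matroids from their flow lattices. Matroid intersection under restricted oracles was studied in~\cite{BKYY}, and Oki~\cite{O26} solved the weighted problem under the minimum rank oracle by describing a tangent cone. Our treatment of piecewise linear functions borrows the relations among Heaviside functions from Varchenko--Gelfand~\cite{VG87}, and the method of localizing at a flat and subtracting the local function from Koutschan--Ponomarchuk--Schicho~\cite{KPS} (see also~\cite{HBDS}). The new ingredient is that integrality bounds the Natarajan dimension of the flats along which a convex closure bends. This lets us isolate one flat on a face of bounded dimension.

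\paragraph{Notations.}
We write $\chi_u$ for a unit vector, $\chi_S$ for the characteristic vector of a set, and $\supp y$ for the support of a vector. We put $y(S):=\sum_{u\in S}y_u$. For $S\subseteq E$, we identify $\R^S$ with the subspace of $\R^E$ of vectors supported in $S$. The closed and open positive orthants of $\R^E$ are $\R^E_+$ and $\Omega$. Hyperplanes in $\R^E$ pass through the origin. The \emph{cells} of an arrangement are relatively open, and its \emph{chambers} are the cells of full dimension. The letter $\eps$ denotes a sufficiently small positive number.

\section{Preliminaries}
\paragraph{Convex Closure.}
Let $D=D_1\times\dots\times D_r$ and $f:D\to\Q$. Put $U_i:=\{(i,a)\mid a\in D_i\}$, $U:=\bigcup_iU_i$ and $n:=|U|$. As in~\cite{IMZ}, an assignment $x\in D$ is encoded by $\hat x:=\sum_i\chi_{(i,x_i)}$. The convex hull of these vectors is
\[
P:=\{z\in\R^U_+\mid z(U_i)=1\text{ for all }i\}.
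\]
The \emph{convex closure} of $f$ is
\[
\check f(z):=\min\Big\{\sum_{x\in D}\lambda_xf(x)\ \Big|\ \sum_{x\in D}\lambda_x\hat x=z,\ \lambda\ge0\Big\}\qquad(z\in P).
\]
It is the largest convex function on $P$ that agrees with $f$ at the vertices.

\paragraph{Tangent Function.}
Fix $x\in D$, and let $E:=U\setminus\supp\hat x$. For $x'\in D$, let $d(x')\in\{0,1\}^E$ be the restriction of $\hat x'$ to $E$. The \emph{tangent function} of $f$ at $x$ is
\begin{align}\label{eq:T}
T(y):=\min\Big\{\sum_{x'\ne x}\lambda_{x'}\big(f(x')-f(x)\big)\ \Big|\ \sum_{x'\neq x}\lambda_{x'}d(x')=y,\ \lambda\ge0\Big\}\qquad(y\in\R^E_+).
\end{align}
A feasible $\lambda$ has total weight at most $y(E)$. Hence
\begin{align}\label{eq:deriv}
\check f\Big(\hat x+\eps\sum_{(i,a)\in E}y_{(i,a)}\big(\chi_{(i,a)}-\chi_{(i,x_i)}\big)\Big)=f(x)+\eps T(y),
\end{align}
so $T$ is the directional derivative of $\check f$ at $\hat x$. Clearly $x$ minimizes $f$ if and only if $T\ge0$. The restriction of $T$ to $\R^S_+$ depends only on the values of $f$ within Hamming distance $|S|$ of $x$.

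By linear programming duality, $T$ is the maximum of finitely many linear forms. Such a form $q$ is \emph{tight} at $y$ if $q(y)=T(y)$. Define
\[
Z(y):=\{d\in\{0,1\}^E\mid \supp d\subseteq\supp y,\text{ and every form tight at $y$ is tight at $d$}\}.
\]
For $\supp d\subseteq\supp y$, the last condition is equivalent to $T(y)=T(y-\eps d)+\eps T(d)$. Thus $Z(y)$ depends only on the restriction of $T$ to $\R_+^{\supp y}$.

\begin{lem}\label{lem:T}
Let $y\in\R^E_+$.
\begin{enumerate}
\item[(1)] The vector $y$ is a positive combination of distinct vectors of $Z(y)$. The sum $y^\circ$ of these vectors has the same support and the same tight forms as $y$.
\item[(2)] If $d\in Z(y)$, then the directional derivative $\partial_dT$ equals $T(d)$ almost everywhere in $\Omega$ near $y$.
\end{enumerate}
\end{lem}
All proofs are given in Section~\ref{sec:proofs}.

\paragraph{Dimensions of Set Systems.}
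Let $\mathcal C$ be a set of words of length $m$. A set $W$ of positions is \emph{N-shattered} if there are letters $\alpha_u\ne\beta_u$ $(u\in W)$ such that each of the $2^{|W|}$ ways of choosing between them occurs in a word of $\mathcal C$. The \emph{Natarajan dimension} of $\mathcal C$ is the largest size of such a set. For binary words it is the VC dimension.

\begin{thm}[\cite{HL95}; see also~\cite{N89}]\label{thm:sauer}
If at most $t$ letters occur in each position and the Natarajan dimension is at most $k$, then $|\mathcal C|\le(1+mt^2)^k$.
\end{thm}

\begin{thm}[\cite{HWLW}]\label{thm:teach}
Every nonempty set $\mathcal C\subseteq\{0,1\}^m$ of VC dimension $v$ has a member $w$ and a set of at most $40v^2$ positions on which no other member agrees with $w$.
\end{thm}

\section{Ridge Arity}
\paragraph{Definition and Main Results.}
Let $\rho\ge1$. We say that $f:D\to\Q$ has \emph{ridge arity at most $\rho$} if
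\begin{align}\label{eq:ridge}
\check f(z)=\sum_{j=1}^{N}\varphi_j(A_jz)\qquad(z\in P)
\end{align}
for some matrices $A_j\in\R^{\rho\times U}$ and some continuous functions $\varphi_j:\R^\rho\to\R$ that are affine on the pieces of a locally finite polyhedral subdivision. There is no bound on $N$ or on the entries of $A_j$, and $\varphi_j$ need not be convex. By~\cite{WS05}, it is equivalent to require that $\check f$ be a linear combination of maxima of at most $\rho+1$ affine functions. The property is preserved by adding unary costs and by renaming values.

\begin{thm}\label{thm:main}
For every fixed $\rho$, there is a deterministic algorithm that, given a value oracle for a function $f:D\to\Q$ of ridge arity at most $\rho$, finds a minimizer of $f$. It makes $n^{O(\rho^6)}$ oracle calls, and its running time is polynomial in $n$ and the maximum encoding length of a value of $f$.
\end{thm}

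The algorithm does not find the representation~(\ref{eq:ridge}). It uses the following locality theorem at no more than $n$ assignments.

\begin{thm}\label{thm:local}
There is $c=c(\rho)=O(\rho^6)$ with the following property. If $f:D\to\Q$ has ridge arity at most $\rho$, then its tangent function at $x$ is determined by the values of $f$ within Hamming distance $c$ of $x$. For fixed $\rho$, a description that gives the value and a subgradient of the tangent function at any point can be computed from these values in polynomial time.
\end{thm}

In particular, if two functions of ridge arity at most $\rho$ agree within distance $c$ of $x$, then $x$ minimizes both or neither. This does not say that local minimizers are global. For example, the function $\sum_{i<r}|x_i-x_{i+1}|-\frac1r\sum_ix_i$ on $\{0,1\}^r$ has ridge arity~$1$ by the next lemma, and the only assignment better than $(0,\dots,0)$ is $(1,\dots,1)$.

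\paragraph{Classes of Bounded Ridge Arity.}
Both kinds of discrete convexity give examples. We refer to~\cite{M03} for M${}^\natural$-convex and L${}^\natural$-convex functions on the integer lattice. In one variable, both notions mean ordinary discrete convexity. Members of a laminar family are \emph{siblings} if they have the same parent or are all maximal.

\begin{lem}\label{lem:ex}
A function $f:D\to\Q$ has ridge arity at most $\rho$ in each of the following cases.
\begin{enumerate}
\item[(1)] $f(x)=\sum_jg_j\big((\hat x(X))_{X\in\mathcal X_j}\big)$, where the $\mathcal X_j$ are disjoint groups of at most $\rho$ siblings in a laminar family on $U$, and each $g_j:\Z^{\mathcal X_j}\to\Q$ is M${}^\natural$-convex.
\item[(2)] $f(x)=\sum_jg_j(A_j\hat x)$, where each $g_j:\Z^\rho\to\Q$ is L${}^\natural$-convex, and the following rows form a totally unimodular matrix: the vectors $\chi_{U_i}$, the rows of all $A_j$, and the differences of two rows of the same $A_j$.
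\item[(3)] $f$ is a sum of arbitrary cost functions of arity at most $\rho+1$, and $f$ is submodular for some linear orders on $D_1,\dots,D_r$.
\end{enumerate}
\end{lem}

Theorem~\ref{thm:main} applies to these functions with the laminar family, the matrices and the orders unknown. In (1) and (2), a single term may involve all $r$ variables.

\begin{remark}\upshape
Case (1) with $\rho=1$ contains the finite-valued cross-free convex instances of~\cite{CZ12}. Indeed, $\hat x(U)=r$, and complementing the sets that contain a fixed element makes a cross-free family laminar. It contains the class of~\cite{HIMZ} by Theorem~2.3 there, and hence the finite-valued Z-free instances of~\cite{IMZ}. A basic example with $\rho=2$ is $-x_1x_2x_3$ on $\{0,1\}^3$. Its closure is the negative of a minimum of three coordinates, and it bends along three half-planes.
\end{remark}

\paragraph{Lower Bounds.}
The next theorem shows what happens when the hypotheses are relaxed.

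\begin{thm}\label{thm:lower}
The following bounds hold for every deterministic or bounded-error randomized algorithm that minimizes $f$ using a value oracle on $D$.
\begin{enumerate}
\item[(1)] For ridge arity at most $\rho$, at least a constant times $\lfloor n/(\rho+1)\rfloor^{\rho+1}$ calls are needed when $n\ge2(\rho+1)$.
\item[(2)] For finite-valued $f$ on $\{0,1\}^r$ with $f(x)=g(\hat x)$ for some M${}^\natural$-convex $g:\{0,1\}^U\to\Q\cup\{+\infty\}$, at least a constant times $2^r$ calls are needed.
\item[(3)] If $f$ and the $\varphi_j$ in {\rm(\ref{eq:ridge})} may take the value $+\infty$, then at least a constant times $2^r$ calls are needed, even if $\rho=1$ and a feasible assignment is given.
\end{enumerate}
\end{thm}

\begin{remark}\upshape
Bounded ridge arity is a promise in Theorem~\ref{thm:main}, and we do not give a test for it. The functions used for Theorem~\ref{thm:lower}\,(2) have unbounded arity. We do not settle whether an arbitrary M${}^\natural$-convex extension suffices for finite-valued instances of fixed arity.
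\end{remark}

\section{Algorithm}\label{sec:algo}
From now on $f$ has ridge arity at most $\rho$, and $T$ is its tangent function at $x$. The constant $c\ge6\rho+2$ is specified in the proof of Lemma~\ref{lem:system}.

We first look for the places where $T$ bends. Let $y_0\in\R^E_+$ have support $B$. A subspace $L\subseteq\R^E$ of codimension $s\ge1$ is a \emph{crease at $y_0$} if
\begin{itemize}
\item $y_0\in L$ and $L+\R^B=\R^E$, and
\item $Z(y)\subseteq L$ for every $y\in L\cap\R^E_+$ sufficiently close to $y_0$ with $|\supp y\setminus B|\le3s+1$.
\end{itemize}
A crease is \emph{small} if $s\le\rho$ and $y_0$ can be taken to be an integer vector with at most $3\rho+1$ nonzero entries, each at most $2^{3\rho+1}$.

\begin{lem}\label{lem:list}
For fixed $\rho$, all small creases can be listed in polynomial time from the values of $f$ within distance $6\rho+2$ of $x$.
\end{lem}

Let $\mathcal H$ be the set of hyperplanes that are sums of at most $\rho$ small creases.

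\begin{lem}\label{lem:walls}
The function $T$ is linear on $K\cap\Omega$ for every chamber $K$ of $\mathcal H$.
\end{lem}

The arrangement $\mathcal H$ may have exponentially many chambers, so we describe $T$ through its flats of small codimension. For a subspace $L$, put $\mathcal H_L:=\{H\in\mathcal H\mid H\supseteq L\}$. We use the following objects.
\begin{itemize}
\item $\mathcal L$ is the set of intersections of members of $\mathcal H$ that meet $\Omega$ and have codimension at most $\rho$. It includes $\R^E$.
\item For $L\in\mathcal L$, $g_L$ is a point of $L\cap\Omega$ on no hyperplane of $\mathcal H\setminus\mathcal H_L$.
\item $V_L$ is the space of continuous functions on $\R^E$ that are linear on each chamber of $\mathcal H_L$, and $V:=\sum_{L\in\mathcal L}V_L$.
\item Add the coordinate hyperplanes to $\mathcal H$, and consider the cells that lie in $\R^E_+$ and have support of size at most $c$. The set $Y$ consists of one point from each such cell.
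\end{itemize}
We impose two groups of linear equations on an unknown $F\in V$:
\begin{align}
F(y)&=T(y)&&(y\in Y),\label{eq:S1}\\
\partial_dF(y+\eps g_L+\eps^2h)&=T(d)&&(L\in\mathcal L,\ y\in Y\cap L,\ d\in Z(y)).\label{eq:S2}
\end{align}
In (\ref{eq:S2}), $h$ ranges over one point from each chamber of $\mathcal H_L$. The number $\eps$ is treated symbolically, since only the chamber of $\mathcal H$ containing the argument matters.

\begin{lem}\label{lem:system}
The system {\rm(\ref{eq:S1})--(\ref{eq:S2})} has a solution $F\in V$, and every solution equals $T$ on $\R^E_+$.
\end{lem}

\begin{description}
\item[Computation of the tangent function at $x$:]
\item[Step 1:] Query $f$ at all assignments within distance $c$ of $x$.
\item[Step 2:] List the small creases and construct $\mathcal H$.
\item[Step 3:] Solve (\ref{eq:S1})--(\ref{eq:S2}) and return a solution.
\end{description}

To minimize $f$, we admit the elements of $U$ one at a time. For $e\in S\subseteq E$, define
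\[
\tau_e(S):=\min\{T(y)\mid y\in\R^S_+,\ y_e=1\}.
\]

\begin{description}
\item[Minimization of $f$:]
\item[Step 1:] Take any $x\in D$, and put $U':=\supp\hat x$.
\item[Step 2:] While $U'\ne U$, repeat the following.
\begin{description}
\item[Step 2-1:] Add an element $e\in U\setminus U'$ to $U'$. Compute the tangent function at $x$. Put $S:=U'\setminus\supp\hat x$ and $\tau:=\tau_e(S)$.
\item[Step 2-2:] If $\tau<0$, examine each $u\in S\setminus\{e\}$ in turn, and delete it from $S$ if $\tau_e(S\setminus\{u\})=\tau$. Then replace $x$ by the assignment $x'$ with $d(x')=\chi_S$.
\end{description}
\item[Step 3:] Return $x$.
\end{description}

\section{Proofs}\label{sec:proofs}
We begin with Lemma~\ref{lem:T} and two tools, one combinatorial and one geometric. We then prove the lemmas of Section~\ref{sec:algo} and the main theorems. The examples and lower bounds come last.

\paragraph{Proof of Lemma~\ref{lem:T}.}
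(1). Let $\lambda$ be optimal in (\ref{eq:T}), and let $q$ be tight at $y$. Then
\[
T(y)=\sum\lambda_{x'}\big(f(x')-f(x)\big)\ge\sum\lambda_{x'}T(d(x'))\ge\sum\lambda_{x'}q(d(x'))=T(y).
\]
Thus every $d(x')$ with $\lambda_{x'}>0$ is in $Z(y)$. These vectors have a common tight form. Hence a form is tight at a positive combination of them if and only if it is tight at each of them. This applies to both $y$ and $y^\circ$.

(2). At almost every $y'\in\Omega$, the gradient of $T$ is a form tight at $y'$. If $y'$ is close to $y$, then this form is tight at $y$, and hence at $d$. \qed

\paragraph{Counting Creases.}
Fix $y_0$ with support $B$, and a subspace $L_0\subseteq\R^B$ of codimension $s$ in $\R^B$. Choose a linear map $A_0:\R^B\to\R^s$ with kernel $L_0$. Each crease $L$ at $y_0$ with $L\cap\R^B=L_0$ is the kernel of a unique extension $A:\R^E\to\R^s$ of $A_0$. We identify $L$ with the word $(A\chi_u)_{u\in E\setminus B}$. For $S\supseteq B$, the letters in positions $S\setminus B$ and the subspace $L\cap\R^S$ determine each other.

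\begin{lem}\label{lem:count}
For a crease $L$ at $y_0$ and $u\notin B$, the spaces $L\cap\R^B$ and $L\cap\R^{B\cup\{u\}}$ are spanned by $\{0,1\}$-vectors. The creases at $y_0$ with $L\cap\R^B=L_0$ use at most $2^{(|B|+1)^2}$ letters in each position, and have Natarajan dimension at most $3s$.
\end{lem}

\begin{proof}
Let $S$ be $B$ or $B\cup\{u\}$. Since $L+\R^B=\R^E$, the nonnegative vectors of $L$ near $y_0$ with support $S$ form a nonempty open subset of $L\cap\R^S$. By Lemma~\ref{lem:T}\,(1), each of them is a combination of $\{0,1\}$-vectors of $L\cap\R^S$. This proves the first claim. The bound on the letters follows, because $\{0,1\}$-vectors span at most $2^{|S|^2}$ subspaces of $\R^S$.

Suppose that a set $W$ of size $3s+1$ is N-shattered with letters $\alpha_u\ne\beta_u$. Put $\delta_u:=\beta_u-\alpha_u\in\R^s$. Three times in succession, remove from $W$ the indices of a basis of the span of the remaining vectors $\delta_u$. This gives disjoint sets $W_1,W_2,W_3$ and leaves at least one index $w$. For $i=1,2,3$ we can write
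\[
\delta_w=\sum_{u\in W_i}\mu_u\delta_u.
\]
Delete from $W_i$ the indices with $\mu_u=0$, and exchange $\alpha_u$ and $\beta_u$ where $\mu_u<0$. Now each $W_i$ is nonempty and all $\mu_u$ are positive.

For $X\subseteq W$, let $A^X$ be the matrix of a crease with letters $\beta_u$ on $X$ and $\alpha_u$ on $W\setminus X$. Then
\begin{align}\label{eq:AX}
A^Xy=A^\emptyset y+\sum_{u\in X}y_u\delta_u\qquad(y\in\R^{B\cup W}).
\end{align}
Consider the two families
\[
\mathcal X_1:=\{\{w\},\,W_3\},\qquad
\mathcal X_2:=\{\{w\}\cup W_1,\ \{w\}\cup W_2,\ W_1\cup W_2,\ W_3\}.
\]
Fix $\theta\in\{1,2\}$, and put
\[
h:=\chi_w+\sum_{u\in W_1\cup W_2}\mu_u\chi_u+\theta\sum_{u\in W_3}\mu_u\chi_u.
\]
By (\ref{eq:AX}), $A^Xh=A^\emptyset h+\theta\delta_w$ for all $X\in\mathcal X_\theta$. Choose $g\in\R^B$ such that $A_0g$ is the negative of this vector. Then $y:=y_0+\eps(h+g)$ is nonnegative and lies in $\ker A^X$ for all $X\in\mathcal X_\theta$.

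By Lemma~\ref{lem:T}\,(1), some $d\in Z(y)$ has $d_w=1$. It lies in the same kernels, since they are creases. Hence $\sum_{u\in X}d_u\delta_u$ is the same for all $X\in\mathcal X_\theta$. Put $v_i:=\sum_{u\in W_i}d_u\delta_u$. For $\theta=1$ we get $v_3=\delta_w$. For $\theta=2$ we get $\delta_w+v_1=\delta_w+v_2=v_1+v_2=v_3$, and so $v_3=2\delta_w$. In either case, linear independence gives $d_u=\theta\mu_u$ for $u\in W_3$. Thus both $\mu_u$ and $2\mu_u$ belong to $\{0,1\}$, which contradicts $\mu_u>0$.
\end{proof}

We will also need a sparse base point on a given subspace.

\begin{lem}\label{lem:anchor}
If $L$ has codimension $s\ge1$ and meets $\Omega$, then there is $y_0\in L\cap\R^E_+$ with $|\supp y_0|\le2s$ and $L+\R^{\supp y_0}=\R^E$.
\end{lem}

\begin{proof}
Write $L=\ker A$ with $A\in\R^{s\times E}$, and let $B_1$ index a basis of columns. As $L$ contains a positive vector, the columns generate $\R^s$ as a cone. By Carath\'eodory's theorem, $-A\chi_{B_1}=Ay$ for some $y\ge0$ with at most $s$ nonzero entries. Take $y_0:=\chi_{B_1}+y$.
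\end{proof}

\paragraph{Step Functions.}
A \emph{step function} is a scalar- or vector-valued function that is constant on each chamber of a finite hyperplane arrangement. We identify functions that agree almost everywhere. A step function is an \emph{$L$-step function} if the hyperplanes can be chosen to contain $L$. This is equivalent to invariance under translation by $L$, since an invariant function can jump only across hyperplanes containing $L$.

A step function has \emph{order at most $s$} on an open set if it equals there a finite sum of $L$-step functions, for various $L$ with $\codim L\le s$. Order less than $0$ means that the function is zero. If no open set is named, the whole space is meant. By (\ref{eq:deriv}) and (\ref{eq:ridge}), $T$ is a sum of positively homogeneous piecewise linear functions of $\rho$ forms each. Hence
\begin{align}\label{eq:order}
\nabla T\text{ has order at most $\rho$ on }\Omega.
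\end{align}
This is the only use that we make of (\ref{eq:ridge}).

The \emph{germ} of a step function $p$ at $y$ is the step function $p^y(h):=p(y+\eps h)$. It involves only hyperplanes through $y$. Thus, if $p$ is an $L$-step function, then
\begin{align}\label{eq:germ}
p^y\text{ is an $(L+\R y)$-step function, and }p^y=p\text{ when }y\in L.
\end{align}
In particular, if $p$ has order at most $s$ on $\Omega$ and $y\in\Omega$, then $p^y$ has order at most $s$.

\begin{lem}\label{lem:step}
Let $p$ have order at most $s$ on $\Omega$. Then
\begin{align}\label{eq:normal}
p=\sum_{L\in\mathcal F}p_L+p'\quad\text{on }\Omega,
\end{align}
where $\mathcal F$ is a finite set of subspaces of codimension $s$ meeting $\Omega$, each $p_L$ is an $L$-step function not of order less than $s$, and $p'$ has order less than $s$. If $L\in\mathcal F$ and $y\in L\cap\Omega$ lies in no other member of $\mathcal F$, then $p^y-p_L$ has order less than $s$.
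\end{lem}

\begin{proof}
Collect the summands with the same subspace, and move those of order less than $s$ into $p'$. We show that a summand $p_L$ with $L\cap\Omega=\emptyset$ can be absorbed into $p'$ as well.

The function $p_L$ is a multilinear polynomial in indicators $[\ell>0]$, where the forms $\ell$ vanish on $L$. Consider a monomial $\prod_{i=1}^k[\ell_i>0]$ with $k\ge s$. Suppose that all $2^k$ sign patterns of $(\ell_1,\dots,\ell_k)$ occur on $\Omega$. The image of $\Omega$ in $\R^k$ is then a convex set meeting every open orthant, so it has the origin in its interior. Hence the forms are independent, their common kernel is $L$, and $L$ meets $\Omega$. This is a contradiction.

So some sign pattern is missing. The corresponding product of factors $[\ell_i>0]$ and $1-[\ell_i>0]$ vanishes on $\Omega$, which expresses the monomial through monomials of smaller degree. By repetition, only monomials of degree less than $s$ remain, and these have order less than $s$.

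The last assertion follows from (\ref{eq:germ}).
\end{proof}

\begin{lem}\label{lem:inv}
Let $F$ be continuous on $\Omega$ and linear on the chambers of an arrangement. Let $p=\nabla F$ and $y\in\Omega$. Suppose that $p^y$ is an $L$-step function not of order less than $\codim L$. If $\partial_dF$ is constant almost everywhere near $y$, then $d\in L$.
\end{lem}

\begin{proof}
For $y'$ near $y$ and small $t$, the difference $F(y'+td)-F(y')$ does not depend on $y'$. Hence $p^y$ is invariant under translation by $\R d$, and so it is an $(L+\R d)$-step function. If $d\notin L$, then its order is less than $\codim L$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:list}.}
There are polynomially many choices of $y_0$. For each of them, Lemma~\ref{lem:count} leaves a bounded number of choices of $L_0$. Fix $y_0$ and $L_0$, and take a chain $B=E_0\subset E_1\subset\dots\subset E$ that adds one element at a time.

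We list the creases of the restriction of $T$ to $\R_+^{E_k}$ for $k=0,1,\dots$ in turn. Lemma~\ref{lem:count} applies to these restrictions, so each list has polynomial length by Theorem~\ref{thm:sauer}. A crease for $E_{k+1}$ meets $\R^{E_k}$ in a crease for $E_k$. It therefore arises from a word on the previous list by appending one of a bounded number of letters, which we find by enumerating the subspaces spanned by $\{0,1\}$-vectors.

To test a candidate, we check the definition on each face $\R_+^S$ with $S\supseteq B$ and $|S\setminus B|\le3s+1$. Such a face has dimension at most $6\rho+2$. On it, (\ref{eq:T}) gives $T$ as the maximum of a bounded number of forms, and $Z(y)$ depends only on the support and the tight forms of $y$. So the check takes a bounded number of linear feasibility tests for each face. \qed

\paragraph{Proof of Lemma~\ref{lem:walls}.}
Let $p:=\nabla T$, and let $\mathcal A$ be an arrangement on whose chambers in $\Omega$ the function $p$ is constant. Let $L$ be a subspace of codimension $s\ge1$ that meets $\Omega$. The hyperplanes of $\mathcal A$ not containing $L$ cut $L\cap\Omega$ into relatively open \emph{regions}. The germ $p^y$ is the same for all $y$ in a region, and it is an $L$-step function. Call the region \emph{active} if this germ is not of order less than $s$. Call $L$ \emph{active} if it has an active region. An active $L$ is an intersection of members of $\mathcal A$, and $s\le\rho$ by (\ref{eq:order}).

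We claim that every active $L$ is a sum of small creases. We use downward induction on $s$.

First we compare two adjacent regions of $L$. Their common facet spans a subspace $L'\subset L$ of codimension $s+1$. Take a point $y'$ of this facet that lies in a region of $L'$. Suppose that $L'$ is not active. Then $p^{y'}=\sum_Mp_M$, where the $M$ are distinct subspaces of codimension at most $s$ and $p_M$ is an $M$-step function. Put $p_L:=0$ if $L$ does not occur. By (\ref{eq:germ}), for generic $h\in L$ the germ $p^{y'+\eps h}=(p^{y'})^h$ differs from $p_L$ by a function of order less than $s$. We may take $h$ on either side of $L'$. Hence the two regions are both active or both inactive.

If $L$ contains two distinct active subspaces of codimension $s+1$, then it is their sum, and the claim follows by induction. Otherwise, by the preceding paragraph, there is a linear form $\ell$ such that $\{y\in L\cap\Omega\mid\ell(y)>0\}$ is nonempty and all regions in it are active. Indeed, if there is one such subspace, we take $\ell$ vanishing on it and positive on an active region. If there is none, we take $\ell(y)=y(E)$.

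Let $y\in L\cap\R^E_+$ satisfy $\ell(y)>0$, and let $d\in Z(y)$. There are points of active regions arbitrarily close to $y$. By Lemma~\ref{lem:T}\,(2) and Lemma~\ref{lem:inv}, $d\in L$. Thus
\begin{align}\label{eq:half}
Z(y)\subseteq L\qquad(y\in L\cap\R^E_+,\ \ell(y)>0).
\end{align}
The cone $L\cap\R^E_+$ has an extreme vector $y_1$ with $\ell(y_1)>0$, and $|\supp y_1|\le s+1$. Let $y_2$ be the vector of Lemma~\ref{lem:anchor}, and put $y_0:=y_1+\eps y_2$. By (\ref{eq:half}), $L$ is a crease at $y_0$, and $|\supp y_0|\le3\rho+1$.

Now take $y_0^\circ$ from Lemma~\ref{lem:T}\,(1). It is an integer vector of $L$ with entries at most $2^{3\rho+1}$. It has the same support and tight forms as $y_0$. Hence, for small $h$ with $y_0+h\ge0$, the vectors $y_0^\circ+h$ and $y_0+h$ also have the same support and tight forms. So $L$ is a crease at $y_0^\circ$, and the claim is proved.

A hyperplane across which $p$ jumps inside $\Omega$ is active. It is thus a sum of small creases. Each has codimension at most $\rho$, so at most $\rho$ of them suffice, and the hyperplane belongs to $\mathcal H$. \qed

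\paragraph{Proof of Lemma~\ref{lem:system}.}
We start with an observation. Let $G$ be continuous on $\R^E_+$ and linear on each chamber of $\mathcal H$ in $\Omega$. Suppose that $p=\nabla G$ has order at most $s\le\rho$ on $\Omega$, and write $p$ as in (\ref{eq:normal}). Let $L\in\mathcal F$, and let $y\in L\cap\Omega$ lie on no hyperplane of $\mathcal H\setminus\mathcal H_L$. A small move of $y$ inside $L$ does not change $p^y$, and it can avoid the other members of $\mathcal F$. Hence, by Lemma~\ref{lem:step},
\begin{align}\label{eq:obs}
p^y-p_L\text{ has order less than $s$, and $p^y$ does not.}
\end{align}
As $p^y$ involves only the hyperplanes of $\mathcal H_L$, their intersection is $L$. Therefore $\mathcal F\subseteq\mathcal L$.

\smallskip
(Existence). We show by induction on $s$ that each such $G$ is the restriction of a member of $V$. For $s=0$, $G$ is linear. For $s\ge1$ and $L\in\mathcal F$, the directional derivative of $G$ at $g_L$, as a function of the direction, belongs to $V_L$ and has gradient $p^{g_L}$. Subtract all these functions from $G$. By (\ref{eq:obs}), the gradient of the remainder has order less than $s$ on $\Omega$, so induction applies.

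By Lemma~\ref{lem:walls} and (\ref{eq:order}), some $F\in V$ therefore equals $T$ on $\R^E_+$. It satisfies (\ref{eq:S1}), and it satisfies (\ref{eq:S2}) by Lemma~\ref{lem:T}\,(2).

\smallskip
(Uniqueness). Let $F$ be a solution and put $G:=F-T$. This function is linear on the closure of each cell used to define $Y$, and $Y$ contains a point on each extreme ray of that closure. By (\ref{eq:S1}),
\begin{align}\label{eq:zero}
G(y)=0\qquad(y\in\R^E_+,\ |\supp y|\le c).
\end{align}
Suppose that $G\ne0$. Let $s\le\rho$ be least such that $p:=\nabla G$ has order at most $s$ on $\Omega$. By (\ref{eq:zero}), $G$ is not linear, so $s\ge1$. Write $p$ as in (\ref{eq:normal}). Then $\mathcal F\ne\emptyset$. We derive a contradiction in three steps.

\smallskip
\emph{The members of $\mathcal F$ are creases.} We claim that
\begin{align}\label{eq:good}
Z(y)\subseteq L\qquad(L\in\mathcal F,\ y\in L\cap\R^E_+,\ |\supp y|\le c).
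\end{align}
The support and the tight forms are constant on each cell, since $T$ is linear there. Also $L$ is a union of cells. So we may assume $y\in Y$. Let $d\in Z(y)$ and $y':=y+\eps g_L$. The chambers in (\ref{eq:S2}) are all the chambers of $\mathcal H$ around $y'$. Both $F$ and $T$ satisfy (\ref{eq:S2}), so $\partial_dG=0$ almost everywhere near $y'$. By (\ref{eq:obs}) and Lemma~\ref{lem:inv}, $d\in L$. This proves (\ref{eq:good}).

\smallskip
\emph{One member can be isolated on a small face.} Take $L_1\in\mathcal F$. Let $y_0$ be given for $L_1$ by Lemma~\ref{lem:anchor}, and put $B:=\supp y_0$. Define
\[
\mathcal C:=\{L\in\mathcal F\mid L\cap\R^B=L_1\cap\R^B\}.
\]
Each $L\in\mathcal C$ contains $y_0$. It satisfies $L+\R^B=\R^E$, because $L\cap\R^B$ has codimension $s$ in $\R^B$. Since $|B|+3s+1\le5\rho+1\le c$, it is a crease at $y_0$ by (\ref{eq:good}).

By Lemma~\ref{lem:count}, the words of $\mathcal C$ have Natarajan dimension at most $3\rho$ and at most $t:=2^{(2\rho+1)^2}$ letters per position. Encode them as binary words, with one bit for each pair of a position and a letter. The VC dimension $v$ of the encoded set satisfies $2^v\le(1+vt^2)^{3\rho}$ by Theorem~\ref{thm:sauer}. Let $v_\rho=O(\rho^3)$ be the largest integer satisfying this inequality. We define
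\[
c:=40v_\rho^2+6\rho+2.
\]
By Theorem~\ref{thm:teach}, there are $L^*\in\mathcal C$ and $S\supseteq B$ with $|S|\le2\rho+40v_\rho^2$ such that
\begin{align}\label{eq:isolate}
L\cap\R^S\ne L^*\cap\R^S\qquad(L\in\mathcal F\setminus\{L^*\}).
\end{align}
For $L\notin\mathcal C$ this holds because the subspaces already differ on $\R^B$. Some coordinate $(p_{L^*})_e$ of the vector-valued function $p_{L^*}$ is not of order less than $s$. Add $e$ to $S$. Then (\ref{eq:isolate}) still holds, and $|S|\le c$.

\smallskip
\emph{The isolated member is visible on that face.} Fix $g\in\Omega$ on none of the hyperplanes of $\mathcal H$ or of the functions in (\ref{eq:normal}). For a step function $u$ on these hyperplanes, define a step function on $\R^S$ by $u|_S(y):=u(y+\eps g)$. This operation is linear. It takes an $L$-step function to an $(L\cap\R^S)$-step function, so it does not increase the order.

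Let $\Omega_S$ be the open positive orthant of $\R^S$. For generic $y\in\Omega_S$, the closure of the chamber containing $y+\eps g$ contains a neighborhood of $y$ in $\R^S$. By (\ref{eq:zero}), $G$ vanishes on this neighborhood. As $e\in S$, we obtain $p_e|_S=0$ on $\Omega_S$. That is,
\[
\sum_{L\in\mathcal F}(p_L)_e|_S+p'_e|_S=0\quad\text{on }\Omega_S.
\]
The subspace $L^*$ meets $\Omega_S$, since it contains $y_0+\eps(\chi_{S\setminus B}+h)$ for a suitable $h\in\R^B$. Take germs at a generic point $y\in L^*\cap\Omega_S$. For $L\ne L^*$, either $L\cap\R^S$ has codimension less than $s$ in $\R^S$, or $y\notin L$ by (\ref{eq:isolate}). In both cases the germ of $(p_L)_e|_S$ has order less than $s$. It follows from (\ref{eq:germ}) that $(p_{L^*})_e|_S$ has order less than $s$ on $\R^S$.

Finally, $L^*+\R^S=\R^E$. So there is a linear projection $\pi$ of $\R^E$ onto $\R^S$ with kernel contained in $L^*$, and no hyperplane contains both $L^*$ and $\R^S$. Hence $(p_{L^*})_e=(p_{L^*})_e|_S\circ\pi$. Taking preimages under $\pi$ preserves codimension. Thus $(p_{L^*})_e$ has order less than $s$, contrary to the choice of $e$. \qed

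\paragraph{Proof of Theorem~\ref{thm:local}.}
The computation in Section~\ref{sec:algo} uses $T$ and $Z$ only at vectors with support of size at most $c$. It therefore needs only the values within distance $c$ of $x$. It returns $T$ by Lemma~\ref{lem:system}.

Fix $\rho$. By Lemma~\ref{lem:list}, $\mathcal H$ and $\mathcal L$ have polynomial size and can be constructed by linear algebra and linear programming. The point $g_L$ is obtained by perturbing a point of $L\cap\Omega$ inside $L$. Each $\mathcal H_L$ is an arrangement in the space $\R^E/L$ of dimension at most $\rho$. The set $Y$ comes from polynomially many arrangements of dimension at most $c$. So all the required cells can be enumerated in polynomial time.

A member of $V_L$ is given by one linear form for each chamber of $\mathcal H_L$, subject to agreement on common facets. Thus (\ref{eq:S1})--(\ref{eq:S2}) is a rational linear system of polynomial size. From a solution we can evaluate $T(y)$. We get a subgradient at $y$ by taking the gradient on a chamber of $\mathcal H$ in $\Omega$ whose closure contains $y$, chosen by lexicographic perturbation. \qed

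\paragraph{Proof of Theorem~\ref{thm:main}.}
We show that, after each iteration, $x$ minimizes $f$ among the assignments supported in $U'$. This holds initially. Consider an iteration that adds $e$, and let $e\in S\subseteq U'\setminus\supp\hat x$. We claim that
\begin{align}\label{eq:tau}
\tau_e(S)=\min\{f(x')-f(x)\mid e\in\supp d(x')\subseteq S\}.
\end{align}
The inequality $\le$ follows from $T(d(x'))\le f(x')-f(x)$. Conversely, let $y\in\R^S_+$ with $y_e=1$, and take an optimal $\lambda$ in (\ref{eq:T}). The assignments that use $e$ have total weight $1$. Any other assignment of positive weight was available before $e$ was added, so its contribution is nonnegative. This proves (\ref{eq:tau}).

If $\tau\ge0$, then $x$ remains optimal. If $\tau<0$, then Step~2-2 ends with an inclusion-minimal $S\ni e$ satisfying $\tau_e(S)=\tau$. By (\ref{eq:tau}), this $S$ is the support of $d(x')$ for an assignment with $f(x')=f(x)+\tau$, and $x'$ is optimal.

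Each value $\tau_e(S)$ is the optimum of a linear program over the epigraph of $T$. This polyhedron is defined by inequalities of polynomial encoding length, and Theorem~\ref{thm:local} provides a separation algorithm. The ellipsoid method~\cite{GLS} therefore computes $\tau_e(S)$ exactly in polynomial time. There are at most $n$ iterations, each with at most $(n+1)^c$ oracle calls. \qed

\paragraph{Proof of Lemma~\ref{lem:ex}.}
In (1) and (2), let $\Phi$ be the function on $P$ obtained by replacing each $g_j$ by its convex extension $\check g_j$, and $\hat x$ by $z$. It has the form (\ref{eq:ridge}). It is convex and agrees with $f$ at the vertices, so $\Phi\le\check f$. For equality it suffices to show that each $z\in P$ lies in an integral polytope $R\subseteq P$ on which $\Phi$ is affine.

(1). The vector $(z(X))_{X\in\mathcal X_j}$ lies in an integral generalized polymatroid $Q_j$ on which $\check g_j$ is affine~\cite[Chapter~6]{M03}. Let $R$ consist of all $z'\in P$ with $(z'(X))_{X\in\mathcal X_j}\in Q_j$ for every $j$.

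Regard $z'$ as a flow. Each variable sends one unit to the elements of $U_i$, and the flow then moves up the laminar family to a sink. For each $j$, let the arcs leaving the members of $\mathcal X_j$ end at separate nodes, and let one further node send their total to the common parent. The condition given by $Q_j$ says that the boundary of the flow on these nodes lies in an integral base polyhedron. Hence $R$ is the projection of a submodular flow polyhedron with integer data, and it is integral~\cite{EG77}.

(2). Let $R$ consist of all $z'\in P$ with $\lfloor az\rfloor\le az'\le\lceil az\rceil$ for every row $a$ of the totally unimodular matrix. This polytope is integral. The convex extension of an L${}^\natural$-convex function is affine on each closed cell cut out by the conditions $t_k\in\Z$ and $t_k-t_l\in\Z$~\cite[Chapter~7]{M03}. Hence $\Phi$ is affine on $R$.

(3). Fix orders for which $f$ is submodular, and put $z_i(a):=\sum_{b\ge a}z_{(i,b)}$. For $0<t<1$, let $x_i(z,t)$ be the largest $a$ with $z_i(a)\ge t$. Submodularity gives $\check f(z)=\int_0^1f(x(z,t))\,dt$; see~\cite{B19}. Now $f$ is a linear combination of products $\prod_{i\in I}[x_i\ge a_i]$ with $1\le|I|\le\rho+1$. The integral of such a product is $\min_{i\in I}z_i(a_i)$. This is a linear form plus a piecewise linear function of at most $\rho$ differences of forms. \qed

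\paragraph{Proof of Theorem~\ref{thm:lower}.}
For $a\in D$, let $f_a(a):=-1$ and $f_a(x):=0$ for $x\ne a$. Minimizing $f_a$ for an unknown $a$ is unstructured search, which needs at least a constant times $|D|$ calls.

(1). We have $\check f_a(z)=-\min_iz_{(i,a_i)}$. For $r=\rho+1$, this has ridge arity at most $\rho$. Take domains of nearly equal sizes.

(2). Let $r\ge2$, and form a bipartite graph between $U$ and $\Z/r\Z$. Join every $(i,b)$ to $i$ at cost $0$, and join $(i,a_i)$ also to $i+1$ at cost $-1/r$. For $X\subseteq U$, let $g(\chi_X)$ be the minimum cost of a matching whose set of ends in $U$ is $X$, or $+\infty$ if there is none. A function induced by matchings in this way is M${}^\natural$-convex~\cite[Chapter~9]{M03}. In a matching that covers $\supp\hat x$, either no edge of the second kind is used or all $r$ of them are. The latter requires $x=a$. Hence $g(\hat x)=f_a(x)$.

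(3). For $a\in\{0,1\}^r\setminus\{0\}$, let $f(0):=0$, $f(a):=-1$, and $f:=+\infty$ elsewhere. The closure is affine on a segment and $+\infty$ off it. This segment is the intersection of $P$ with finitely many affine hyperplanes, and the indicator of each is a function of one linear form. Finding $a$ is unstructured search among $2^r-1$ candidates. \qed

\end{document}
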